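# Debiasing data with pairwise constraints: A log-Sobolev inequality for every Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celis, Keswani and Vishnoi debias a dataset by mixing it with the uniform distribution and projecting the mixture, in KL-divergence, onto constraints on the means of the attributes. Fairness for intersecting groups and fidelity to the correlations in the data both require constraints on *pairs* of attributes. The dual objective then contains an Ising partition function, which is NP-hard to approximate in general. We show that the projection can nevertheless be computed in polynomial time, for every dataset and every system of pairwise constraints that the uniform distribution satisfies. The same holds if all pairwise moments are prescribed to be those of any reweighting of the data, shrunk by a fixed factor. Both results follow from a general theorem: *every* Ising model $\mu$ satisfies a dimension-free log-Sobolev inequality with constant $\exp(O(1+\mathrm{KL}(u\|\mu)))$, where $u$ is the uniform distribution. No assumption is made on the signs, the spectrum or the external field. Pairs are the limit of the method: we prove that the projection is NP-hard when the only requirement is equal representation of all groups defined by three attributes.

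## 1 Introduction

A preprocessing method replaces a biased dataset with a distribution that is fair and still resembles the data. With $d$ binary attributes the domain has $2^d$ points, so this distribution has to be found and sampled implicitly. Celis, Keswani and Vishnoi [11] achieve this with the maximum entropy principle. Their prior mixes the reweighted data with the uniform distribution, and their constraints fix the mean of each attribute. The algorithm is efficient because a linear tilt of the uniform distribution is a product distribution.

Means do not capture what one wants to control. Statistical parity concerns a protected attribute together with the label, and the bound on it in [11] is indirect: on the Adult dataset it certifies a rate of only $0.23$. Accuracy on large domains is measured there by the covariance matrix, which the program does not constrain. Several protected attributes, and their intersections, are left for future work. Pooling $k$ attributes into one does not scale, since equal representation of all $2^k$ cells leaves mass at most $N2^{-k}$ on a dataset of $N$ records.

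Each of these needs leads to constraints on pairs of attributes. But a quadratic tilt of the uniform distribution is an arbitrary Ising model, and maximum entropy with pairwise constraints is intractable in general [8, 25]. This leads to our question:

*Up to what order can the joint statistics of a debiased distribution be controlled in time polynomial in the dimension?*

**Our contributions.** We show that the answer is two.

The main ingredient is a theorem about Ising models. Let $f$ be a quadratic polynomial on $\{\pm1\}^d$ with mean zero under the uniform distribution $u$, and let $Z=\mathbb E_u e^f$. We prove that $\mu=e^fu/Z$ satisfies a log-Sobolev inequality with constant $(eZ)^{O(1)}$. Hence Glauber dynamics mixes in $(eZ)^{O(1)}d\log d$ steps (Theorem 4.1). Thus an Ising model can mix slowly only if its free energy $\log Z=\mathrm{KL}(u\|\mu)$ is large.

The reason is a coincidence special to degree two. Noise with correlation $\rho$ multiplies a quadratic energy by exactly $\rho^2$, and it multiplies relative entropy by at most $\rho^2$. A distant mode therefore cannot be hidden behind a high barrier.

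We then show that the mixture prior of [11] keeps $Z$ polynomially bounded on a whole sublevel set of the dual, and we give an algorithm that never leaves this set (Theorem 4.4). It enforces representation and statistical rates for any number of protected attributes and all their pairwise intersections. It can also prescribe every pairwise moment (Corollary 4.5).

Finally, we prove that the program is NP-hard under representation parity for triples of attributes, although these constraints are fixed in advance and trivial to satisfy (Theorem 4.6).

**Table 1: Comparison with related work.**

| Properties | [9] | [30, 31] | [11] | This paper |
|---|---|---|---|---|
| Constraints on means | ✓ | ✓ | ✓ | ✓ |
| Constraints on all pairs | ✓ | ✓ | ✗ | ✓ |
| Time polynomial in $d$ | ✗ | needs a counting oracle | ✓ | ✓ |

**Related work.** Calmon et al. [9] optimize over the whole domain explicitly. Kearns et al. [21] show that fairness for single attributes need not extend to their intersections. General maximum entropy algorithms [30, 31] assume a counting oracle. Synthetic data methods avoid this oracle by requiring small treewidth [23] or by restricting the support [16]. O'Donnell and Zhao [27] use hypercontractivity to bound dual solutions when repairing almost $k$-wise uniform distributions, and we use it in the same way. Our hardness proof, like those of [8, 25], runs a convex optimization with the solver as its oracle.

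For Ising models, the perturbation lemma of Holley and Stroock [20] gives a log-Sobolev constant exponential in $\max f-\min f$. This can be of order $d$ when $Z=O(1)$. Versions for unbounded perturbations [2, 10] assume bounds or integrability conditions on the derivatives of the perturbation. Other criteria require an interaction matrix of spectral width at most one [3, 4, 12, 14], related spectral conditions [18], a single delocalized negative outlier [24], ferromagnetic couplings [6], or mean-field structure [5]. Theorem 4.1 needs none of these. It does not subsume them, since $Z$ can be exponentially large at high temperature.

The closest algorithmic result is due to Koehler, Lee and Risteski [22]. Their sampler allows outlying eigenvalues, but the degree of its running time grows with the number of positive outliers. For bounded $Z$ it runs in polynomial time, with degree depending on $Z$. For $Z=\mathrm{poly}(d)$, the regime needed in Corollary 4.5(2), there can be $\Theta(\log d)$ outliers and their bound is quasi-polynomial.

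## 2 Preliminaries

### 2.1 Dataset & Domain

The domain is $\Omega=\mathcal Y\times\{\pm1\}^d$, where the label set $\mathcal Y$ has one or two elements. The data is an explicit distribution $w$ on a set $\mathcal S\subseteq\Omega$ of at most $N$ points. We write $u$ for the uniform distribution, on $\Omega$ or on the cube. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

### 2.2 Fairness metrics

A set of protected attributes partitions $\Omega$ into groups according to their values. Following [11], a distribution $p$ has *representation rate* $\tau$ for this set if $p(G)\ge\tau p(G')$ for any two of its groups. It has *statistical rate* $\tau$ for the label $y$ if $p(Y=y\mid G)\ge\tau p(Y=y\mid G')$ for any two of its groups. The case $\tau=1$ is called *parity*.

### 2.3 Ising models

Let $J$ be a symmetric matrix with zero diagonal and let $b\in\mathbb R^d$. Put
$$f=f_2+f_1,\qquad f_2(x)=\tfrac12x^\top Jx,\qquad f_1(x)=\langle b,x\rangle .$$
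The Ising model with energy $f$ is $\mu=e^fu/Z$, where $Z=\mathbb E_ue^f\ge1$. *Glauber dynamics* repeatedly resamples a random coordinate from its conditional law under $\mu$. For a distribution $\pi$ on the cube, define
$$\mathcal E_\pi(g)=\sum_{\{x,x'\}}\min(\pi(x),\pi(x'))\,(g(x)-g(x'))^2,\qquad \mathrm{Ent}_\pi(g^2)=\mathbb E_\pi\Big[g^2\log\frac{g^2}{\mathbb E_\pi g^2}\Big],$$
where the sum runs over the edges of the cube. Norms of functions on the cube are taken under $u$, and $|\cdot|$ is the Euclidean norm.

### 2.4 Standard inequalities

* **(F1)** For all distributions $\nu,\pi$ and functions $g$, $\ \mathbb E_\nu g\le \mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g$.
* **(F2)** [17, 26] $\mathcal E_u(g)=2\sum_S|S|\hat g(S)^2$, $\ \mathrm{Var}_u(g)\le\frac12\mathcal E_u(g)$, and $\mathrm{Ent}_u(g^2)\le\mathcal E_u(g)$.
* **(F3)** [26] If $g$ has degree at most $k$, then $\|g\|_2\le3^k\|g\|_1$.
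* **(F4)** [1] Let $T_\rho\nu$ be obtained from $\nu$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then $\mathrm{KL}(T_\rho\nu\|u)\le\rho^2\,\mathrm{KL}(\nu\|u)$.
* **(F5)** [29] $\mathrm{Ent}_\pi(g^2)\le\mathrm{Ent}_\pi((g-\mathbb E_\pi g)^2)+2\mathrm{Var}_\pi(g)$.
* **(F6)** [13] If $\mathrm{Ent}_\mu(g^2)\le A\,\mathcal E_\mu(g)$ for all $g$, with $A\ge1$, then Glauber dynamics is within total variation distance $\varepsilon\le\frac12$ of $\mu$ after $O\big(Ad\,(\log\log(e/\min\mu)+\log(1/\varepsilon))\big)$ steps, from any start.

## 3 Our framework

### 3.1 Second-order programs

We keep the prior of [11],
$$q=Cu+(1-C)w,\qquad C\in(0,1].$$
Let $\phi(y,x)$ be the vector of the $O(d^2)$ features $\mathbf 1[y=y_0]\prod_{i\in S}x_i$, for $y_0\in\mathcal Y$ and $|S|\le2$. Given rational vectors $a_1,\dots,a_m$ with $\|a_j\|_1\le 1$, the *second-order program* is
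$$\mathrm{OPT}=\min\big\{\mathrm{KL}(p\|q):\ \mathbb E_p\langle a_j,\phi\rangle\ge0\ \text{ for all } j\big\}.$$
The constant function lies in the span of $\phi$, so every linear equation or inequality in these moments can be written in this form. We denote the optimal distribution by $p^\star$.

Let $\mathcal C$ be the cone generated by $a_1,\dots,a_m$. For $\lambda\in\mathcal C$, set
$$h(\lambda)=\log\mathbb E_qe^{\langle\lambda,\phi\rangle},\qquad p_\lambda=q\,e^{\langle\lambda,\phi\rangle-h(\lambda)}.$$
If some feasible distribution has full support, Lagrangian duality gives a minimizer $\lambda^\star$ of $h$ over $\mathcal C$, with $h(\lambda^\star)=-\mathrm{OPT}$.

### 3.2 Interiority

The algorithm of [11] needs the target means to lie in the interior of the cube. The following is our counterpart.

**Definition 3.1 (Interiority).** Let $\gamma\in(0,1]$ and $D\ge0$. The program is *$(\gamma,D)$-interior* if some feasible distribution has the form $\gamma u+(1-\gamma)v$ with $\mathrm{KL}(v\|q)\le D$. In that case we write
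$$\Lambda=\log\frac1C+\frac{1+D}{\gamma}.$$

Our algorithm is given $\Lambda$, but not $v$. If $u$ is feasible, the program is $(1,0)$-interior for every dataset.

## 4 Theoretical results

### 4.1 A log-Sobolev inequality for every Ising model

**Theorem 4.1 (Free energy controls mixing).** *There is an absolute constant $c$ such that every Ising model $\mu=e^fu/Z$, in every dimension, satisfies*
$$\mathrm{Ent}_\mu(g^2)\le(eZ)^c\,\mathcal E_\mu(g)\qquad\text{for all } g.$$
*From any start, Glauber dynamics is within total variation distance $\varepsilon\le\frac12$ of $\mu$ after $(eZ)^{O(1)}d\log(d/\varepsilon)$ steps.*

The proof is in Section 6.1. A power of $Z$ is necessary. For $f=\beta x_1x_2$ with $\beta\ge0$, the indicator $g$ of $(1,1)$ has $\mathrm{Ent}_\mu(g^2)\ge\frac14\log2$ and $\mathcal E_\mu(g)\le Z^{-2}$.

### 4.2 Computability of maximum entropy distributions

In this subsection the program is $(\gamma,D)$-interior, and "polynomial" includes polynomial dependence on the length of the input. Given $\lambda$, write $\langle\lambda,\phi(y,\cdot)\rangle=c_y+f^y$ with $\mathbb E_uf^y=0$, and let $Z_y=\mathbb E_ue^{f^y}$.

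**Lemma 4.2 (Bound on a dual sublevel set).** *If $\lambda\in\mathcal C$ and $h(\lambda)\le1$, then $\log Z_y\le2\Lambda$ for every $y$, and $\|\lambda\|_\infty\le54\Lambda$.*

**Lemma 4.3 (Oracles on the sublevel set).** *For such $\lambda$ and any $\delta\in(0,1)$, one can sample from $p_\lambda$ within total variation distance $\delta$, and estimate $h(\lambda)$ and all entries of $\nabla h(\lambda)$ within $\delta$ with probability $1-\delta$, in time polynomial in $1/\delta$ and $e^\Lambda$.*

**Theorem 4.4 (Efficient algorithm for second-order programs).** *There is a randomized algorithm, running in time polynomial in $1/\varepsilon$ and $e^\Lambda$, that with probability $1-\varepsilon$ outputs an estimate of $\mathrm{OPT}$ within $\varepsilon$ and a vector $\lambda$ with*
$$\mathrm{KL}(p^\star\|p_\lambda)\le\varepsilon .$$
*Within the same time bound one can sample from $p^\star$ up to total variation distance $\varepsilon$.*

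These three statements are proved in Sections 6.2 to 6.4.

### 4.3 Fairness and accuracy guarantees

**Corollary 4.5.** *The algorithm of Theorem 4.4 has the following running times.*

1. *If $u$ satisfies the constraints, the time is polynomial in the input length, $1/C$ and $1/\varepsilon$.*
2. *Let $C<1$ and let $w\ge1/N$ on $\mathcal S$. Suppose that $\gamma u+(1-\gamma)v$ satisfies the constraints for some distribution $v$ on $\mathcal S$. Then the time is as in part 1, multiplied by $(eN/(1-C))^{O(1/\gamma)}$.*

*Proof.* In part 1, $e^\Lambda=e/C$. In part 2, $q\ge(1-C)/N$ on $\mathcal S$, so we may take $D=\log(N/(1-C))$. ∎

Part 1 covers fairness. For every protected attribute and every pair of protected attributes, impose on its groups the constraints
$$p(G)\ge\tau_1\,p(G'),\qquad p(Y=y,G)\ge\tau_2\,p(Y=y,G').$$
These are second-order constraints, and $u$ satisfies them. They give representation rate $\tau_1$ and statistical rate $\tau_1\tau_2$. When $\tau_1=1$ they are equivalent to these rates.

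The sampler violates each constraint by at most $2\varepsilon$. If $u$ satisfies all constraints with slack $s>0$, as it does when $\tau_1,\tau_2<1$, then returning a uniform point with probability $2\varepsilon/s$ removes the violation entirely.

Part 2 covers accuracy. We may require that $\mathbb E_p\phi=\gamma\,\mathbb E_u\phi+(1-\gamma)\mathbb E_v\phi$, so that every moment $\mathbb E[x_ix_j]$ of $v$ is preserved up to the factor $1-\gamma$. Suppose $v$ has representation and statistical parity for an attribute, as the reweighting of [11] with $\tau=1$ does. Then $p^\star$ has both parities exactly.

### 4.4 Hardness of third-order constraints

**Theorem 4.6 (Triples are hard).** *Let $|\mathcal Y|=1$ and $C=\frac12$, and let $w$ be the empirical distribution of $N$ records. Consider minimizing $\mathrm{KL}(p\|q)$ subject to representation parity for every set of three attributes. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm with running time $\mathrm{poly}(N,d,1/\varepsilon)$ estimates the optimal value within $\varepsilon$, and none samples from the optimal distribution within total variation distance $\varepsilon$.*

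With "two" in place of "three", Corollary 4.5 solves both tasks. The proof is in Section 6.5.

## 5 Conclusion, limitations, and future work

Maximum entropy preprocessing extends from means to pairs of attributes, and it becomes NP-hard at triples. The positive side rests on a property of all Ising models: their mixing time is polynomial in the dimension and the normalized partition function.

The exponent $c$ given by our proof is large, and we report no experiments. The best exponent is at least $2$, and its value is open. The proof is specific to binary attributes with a uniform reference measure. We do not know whether the exponential dependence on $1/\gamma$ is necessary, or whether Theorem 4.6 holds for constant $\varepsilon$. Our guarantees concern the output distribution and not classifiers trained on it.

## 6 Proofs

### 6.1 Proof of Theorem 4.1

Put $L=1+\log Z$. We first bound the upper tail of the energy. From this we derive a log-Sobolev inequality with a defect, which shows that small sets expand. We then treat large sets by varying the temperature. Removing a defect with an inequality for large sets is a standard scheme (see, e.g., [28]). The work lies in obtaining both ingredients from $Z$ alone.

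**Lemma 6.1 (Size of the coefficients).** *We have $\frac12\|J\|_F^2+|b|^2=\|f\|_2^2\le(18L)^2$. Moreover, every distribution $\nu$ satisfies*
$$\mathbb E_\nu|Jx|^2\le4\|J\|_F^2\,(1+\mathrm{KL}(\nu\|u)).$$

*Proof.* Since $f$ has mean zero,
$$\|f\|_1=2\mathbb E_uf_+\le2\log\mathbb E_ue^{f_+}\le2\log(1+Z)\le2L.$$
The first claim follows from (F3).

For the second, assume $J\neq0$. Let $M=J/(\sqrt2\|J\|_F)$ and let $\xi$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ and $\operatorname{tr}M^2=\frac12$,
$$\mathbb E_ue^{|Mx|^2/2}=\mathbb E_\xi\mathbb E_ue^{\langle M\xi,x\rangle}\le\mathbb E_\xi e^{|M\xi|^2/2}=\det(I-M^2)^{-1/2}\le\sqrt2 .$$
Now apply (F1). ∎

**Lemma 6.2 (No distant modes).** *Every distribution $\nu$ satisfies $\mathrm{KL}(\nu\|u)\le e^{O(L)}(1+\mathrm{KL}(\nu\|\mu))$.*

*Proof.* Let $\sigma^2=22000L^3$, $\ n=\lfloor e^{L+3}\rfloor+1$ and $R=(3\sigma n)^2=e^{O(L)}$. We claim that
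$$\mu(s\le f<s+1)\le e^{-s/R}\qquad\text{for all } s\ge R. \tag{1}$$
Replacing $f(x)$ by $f(x_0x)$, where $x_0$ is an extra spin, changes neither $Z$ nor the law of $f$ under $\mu$. So in proving (1) we may assume $b=0$.

Suppose (1) fails at $s$, and let $\pi$ be $\mu$ conditioned on $s\le f<s+1$. Then $\mathrm{KL}(\pi\|\mu)\le s/R$, and
$$\mathrm{KL}(\pi\|u)=\mathrm{KL}(\pi\|\mu)+\mathbb E_\pi f-\log Z\le3s.$$
For $1\le t\le R$, let $\rho^2=t/s$ and $\pi_t=T_\rho\pi$. Since $\mathbb E_{\pi_t}f=\rho^2\mathbb E_\pi f$, (F4) gives
$$\mathrm{KL}(\pi_t\|\mu)\le\rho^2\big(\mathrm{KL}(\pi\|u)-\mathbb E_\pi f\big)+\log Z\le\rho^2\,\mathrm{KL}(\pi\|\mu)+\log Z\le L. \tag{2}$$

Next we show that $f$ concentrates near $t$ under $\pi_t$. A sample of $\pi_t$ is $\rho x+\xi$, where $x\sim\pi$ and, given $x$, the coordinates of $\xi$ are independent and centered with variance at most $1$. In the expansion
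$$f(\rho x+\xi)-t=\rho^2(f(x)-s)+\rho\,\xi^\top Jx+\tfrac12\xi^\top J\xi,$$
the three terms are orthogonal. By Lemma 6.1,
$$\mathbb E_{\pi_t}(f-t)^2\le1+\rho^2\,\mathbb E_\pi|Jx|^2+\|f\|_2^2\le11000L^2t.$$
By Chebyshev's inequality, the set $B_t=\{|f-t|\le\sigma\sqrt t\}$ has $\pi_t(B_t)\ge1-\frac1{2L}$.

Data processing gives $\mathrm{KL}(\pi_t\|\mu)\ge\pi_t(B_t)\log(1/\mu(B_t))-\log2$. Together with (2), this yields
$$\log\frac1{\mu(B_t)}\le(L+1)\Big(1+\frac1L\Big)\le L+3.$$
The sets $B_t$ with $t=(3\sigma j)^2$, $j=1,\dots,n$, are disjoint. Their total mass is at least $ne^{-L-3}>1$. This contradiction proves (1).

Summing (1) over $s=R,R+1,\dots$ gives $\mathbb E_\mu e^{f/(2R)}\le5R$. By (F1),
$$\mathbb E_\nu f\le2R\big(\mathrm{KL}(\nu\|\mu)+\log(5R)\big).$$
The lemma follows because $\mathrm{KL}(\nu\|u)\le\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu f$. ∎

**Lemma 6.3 (Small sets).** *There is an absolute constant $k>0$ such that, for all $g$,*
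$$\mathrm{Ent}_\mu(g^2)\le e^{kL}\,\mathcal E_\mu(g)+(2L-1)\,\mathbb E_\mu g^2. \tag{3}$$
*In particular, if $\mu(g\ne0)\le e^{-2L}$, then $\mathbb E_\mu g^2\le e^{kL}\,\mathcal E_\mu(g)$.*

*Proof.* We may assume $g\ge0$ and $\mathbb E_\mu g^2=1$. Let $\nu=g^2\mu$ and $K=\mathrm{KL}(\nu\|\mu)=\mathrm{Ent}_\mu(g^2)$.

Orient each edge $\{x,x'\}$ so that $\Delta=f(x)-f(x')\ge0$, and put $s=\sqrt{\nu(x)}$ and $t=\sqrt{\nu(x')}$. By (F2),
$$\mathrm{KL}(\nu\|u)\le\sum_{\text{edges}}(s-t)^2.$$
Summing $f(x)-f(x')$ over all neighbors $x'$ of $x$ gives $4f_2(x)+2f_1(x)$. Therefore
$$\sum_{\text{edges}}\tfrac\Delta4(s^2-t^2)=\mathbb E_\nu f-\tfrac12\mathbb E_\nu f_1.$$
The symmetry $x\mapsto-x$ gives $\mathbb E_\mu e^{-2f_1}=1$, so $\mathbb E_\nu f_1\ge-K/2$ by (F1). Subtracting the two displays, we obtain
$$\tfrac34K-\log Z\le\sum_{\text{edges}}\Psi(t),\qquad\text{where}\quad\Psi(t)=(s-t)^2-\tfrac\Delta4(s^2-t^2). \tag{4}$$

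Fix an edge. Let $r=e^{-\Delta/2}$ and $z=t-rs=\sqrt{\mu(x')}\,(g(x')-g(x))$. Then $z^2$ is the contribution of this edge to $\mathcal E_\mu(g)$. Since $\frac{1-r}{1+r}=\tanh\frac\Delta4\le\frac\Delta4$,
$$\Psi(rs)=s^2(1-r)\big[(1-r)-\tfrac\Delta4(1+r)\big]\le0.$$
The function $\Psi$ is convex and $1-r\le\Delta/2$. Hence, for any $P>0$,
$$\begin{aligned}\Psi(t)&\le z\Psi'(t)=2z^2-2z(1-r)s+\tfrac12z\Delta t\\&\le2z^2+|z|\Delta(s+t)\le(2+2P)z^2+\frac{\Delta^2(s^2+t^2)}{4P}.\end{aligned}$$

Now $\sum_{\text{edges}}\Delta^2(s^2+t^2)=4\,\mathbb E_\nu|Jx+b|^2$. By Lemmas 6.1 and 6.2, this is at most $P(1+K)$ for some $P=e^{O(L)}$. With this $P$, (4) becomes
$$\tfrac12K\le(2+2P)\,\mathcal E_\mu(g)+\log Z+\tfrac14,$$
which proves (3). The last assertion follows from $\mathrm{Ent}_\mu(g^2)\ge\mathbb E_\mu g^2\cdot\log(1/\mu(g\ne0))$. ∎

**Lemma 6.4 (Large sets).** *If $\mu(g\ge1)\ge e^{-2L}$ and $\mu(g\le0)\ge e^{-2L}$, then $\mathcal E_\mu(g)\ge e^{-O(L)}$.*

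*Proof.* We show that a bottleneck for $\mu$ would persist as $f$ is scaled down to zero.

For $\beta\in[0,1]$ let $\mu_\beta=e^{\beta f}u/Z_\beta$. By Jensen's inequality, $1\le Z_\beta\le Z^\beta$. Put $L_\beta=1+\beta\log Z$ and $\theta_\beta=e^{-2L_\beta}$. Lemma 6.3, applied to $\beta f$, gives for every function $G$
$$\mu_\beta(G\ne0)\le\theta_\beta\quad\Longrightarrow\quad\mathbb E_{\mu_\beta}G^2\le e^{kL_\beta}\,\mathcal E_{\mu_\beta}(G). \tag{5}$$
We will also use $\mu_\beta\le e^{\beta f}u\le u+Z\mu$.

Let $A$ be a large absolute constant, $M=AL$ and $W=\lceil Ae^{3L}\rceil$. It suffices to derive a contradiction from the assumption
$$2Ze^{2M}W^2\,\mathcal E_\mu(g)\le Z^{-A}A^{-2}. \tag{6}$$

*Step 1: a near-indicator.* For some $j\in\{0,\dots,W-1\}$, the set $\{j<Wg<j+1\}$ has $(u+Z\mu)$-measure at most $(1+Z)/W\le\theta_1/A$. Let $\psi$ be $Wg-j$ clipped to $[0,1]$. Then $\mathcal E_\mu(\psi)\le W^2\mathcal E_\mu(g)$. Both $\mu(\psi=1)$ and $\mu(\psi=0)$ are at least $\theta_1$, and $\mu_\beta(0<\psi<1)\le\theta_\beta/A$ for all $\beta$.

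*Step 2: removing very negative energies.* Let $\chi$ be $2+f/M$ clipped to $[0,1]$, and let $G=\psi\chi$. On an edge with $f(x)\ge f(x')$, the weight in $\mathcal E_{\mu_\beta}$ is $\mu_\beta(x')$, and
$$G(x)-G(x')=\chi(x')\big(\psi(x)-\psi(x')\big)+\psi(x)\big(\chi(x)-\chi(x')\big).$$
The first term vanishes unless $f(x')>-2M$, and in that case $\mu_\beta(x')\le Ze^{2M}\mu(x')$. The second term is at most $(f(x)-f(x'))/M$. It vanishes unless $f(x')<-M$, and in that case $\mu_\beta(x')\le Z^{-A\beta}u(x')$. Hence
$$\mathcal E_{\mu_\beta}(G)\le2Ze^{2M}W^2\,\mathcal E_\mu(g)+2Z^{-A\beta}\,\frac{\mathcal E_u(f)}{M^2}=O\big(Z^{-A\beta}A^{-2}\big).$$
Here we used (6) and $\mathcal E_u(f)\le4\|f\|_2^2=O(L^2)$. By Chebyshev's inequality we also have
$$\mu_\beta(\chi<1)\le Z^{-A\beta}\,u(f<-M)=O\big(Z^{-A\beta}A^{-2}\big).$$
The implied constants do not depend on $A$. Since $e^{-kL_\beta}\theta_\beta=e^{-(k+2)}Z^{-(k+2)\beta}$, we can fix $A\ge k+2$ so large that, for all $\beta$,
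$$e^{kL_\beta}\mathcal E_{\mu_\beta}(G)\le\frac{\theta_\beta}{100},\qquad\mu_\beta(\chi<1)\le\frac{\theta_\beta}{100},\qquad\mu_\beta(0<\psi<1)\le\frac{\theta_\beta}{100}. \tag{7}$$

*Step 3: continuity.* Suppose $\mu_\beta(\psi=1)=\theta_\beta/2$ for some $\beta$. Then $\mu_\beta(G\ne0)\le\theta_\beta$, so (5) and (7) give $\mathbb E_{\mu_\beta}G^2\le\theta_\beta/100$. But $\mu_\beta(G=1)\ge0.49\,\theta_\beta$, so no such $\beta$ exists.

The continuous function $\beta\mapsto\mu_\beta(\psi=1)-\theta_\beta/2$ is positive at $\beta=1$ and never vanishes. Hence $u(\psi=1)>\theta_0/2$. The same argument with $1-\psi$ in place of $\psi$ gives $u(\psi=0)>\theta_0/2$.

So under $u$, the function $G$ takes each of the values $0$ and $1$ with probability at least $0.49\,\theta_0$. It follows that $\mathrm{Var}_u(G)\ge\theta_0/5$. But (F2) and (7) give $\mathrm{Var}_u(G)\le\theta_0/200$, a contradiction. ∎

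*Proof of Theorem 4.1.* Let $g$ have median $0$ under $\mu$. Let $t\ge0$ be the largest number with $\mu(g_+\ge t)\ge e^{-2L}$. Lemma 6.3 gives $\mathbb E_\mu(g-t)_+^2\le e^{kL}\mathcal E_\mu(g)$. If $t>0$, Lemma 6.4 applied to $g/t$ gives $t^2\le e^{O(L)}\mathcal E_\mu(g)$. Thus $\mathbb E_\mu g_+^2\le e^{O(L)}\mathcal E_\mu(g)$.

The same holds for $-g$. Since adding a constant changes neither the variance nor $\mathcal E_\mu$, we get
$$\mathrm{Var}_\mu(g)\le e^{O(L)}\mathcal E_\mu(g)\qquad\text{for all } g.$$
By (F5) and (3),
$$\mathrm{Ent}_\mu(g^2)\le e^{kL}\mathcal E_\mu(g)+(2L+1)\mathrm{Var}_\mu(g)\le e^{O(L)}\mathcal E_\mu(g).$$
Finally, $\|f\|_\infty\le d\|f\|_2\le18dL$, so $\log(1/\min\mu)=O(dL)$. The mixing bound follows from (F6). ∎

### 6.2 Proof of Lemma 4.2

Let $g=\langle\lambda,\phi\rangle$. Since $\lambda\in\mathcal C$, the function $g$ has nonnegative mean under the feasible distribution $\gamma u+(1-\gamma)v$. By (F1), $\mathbb E_vg\le D+1$. Also $q\ge Cu$. Therefore
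$$\mathbb E_ug\ge-\frac{(1-\gamma)(D+1)}\gamma,\qquad\log\mathbb E_ue^g\le1+\log\frac1C.$$
By Jensen's inequality, the average of $c_y+\log Z_y$ over $y$ is at most $\log\mathbb E_ue^g$. The average of $c_y$ is $\mathbb E_ug$. So the average of $\log Z_y$ is at most $\Lambda$. Each $\log Z_y$ is nonnegative and $|\mathcal Y|\le2$, so $\log Z_y\le2\Lambda$.

Since $\Lambda\ge1$, Lemma 6.1 bounds the coefficients of $f^y$ by $18(1+2\Lambda)\le54\Lambda$. Finally, each $c_y$ is at most $\log(2\mathbb E_ue^g)\le2\Lambda$, and their average is at least $-\Lambda$. Hence $|c_y|\le4\Lambda$. ∎

### 6.3 Proof of Lemma 4.3

Let $\mu^y$ be the Ising model with energy $f^y$, placed on $\{y\}\times\{\pm1\}^d$. Then
$$e^{h(\lambda)}p_\lambda=\frac C{|\mathcal Y|}\sum_ye^{c_y}Z_y\,\mu^y+(1-C)\,we^{\langle\lambda,\phi\rangle}.$$
The last term is explicit.

For $\beta\in[0,1]$, the model $\mu^y_\beta$ with energy $\beta f^y$ has partition function at most $Z_y\le e^{2\Lambda}$. By Theorem 4.1, it can be sampled in the stated time. We estimate $Z_y$ from the identity
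$$\log Z_y=\int_0^1\mathbb E_{\mu_\beta^y}f^y\,d\beta.$$
The integrand is monotone and bounded by $O(d\Lambda)$. A Riemann sum of sample averages, with polynomially many nodes and samples, therefore gives $\log Z_y$ to any inverse-polynomial accuracy and failure probability.

This yields $h(\lambda)$ and the weights of the mixture, and hence a sampler for $p_\lambda$. Averaging samples estimates $\nabla h(\lambda)=\mathbb E_{p_\lambda}\phi$. ∎

### 6.4 Proof of Theorem 4.4

We use the Frank–Wolfe method [15], with steps small enough to remain where the oracles work. Assume $\varepsilon\le1$. Let $\mathcal P=\{\lambda\in\mathcal C:\|\lambda\|_\infty\le54\Lambda\}$, and let $R=O(d^2\Lambda)$ be a positive integer bounding its $\ell_1$-diameter. Since $h(\lambda^\star)\le h(0)=0$, Lemma 4.2 shows that $\lambda^\star\in\mathcal P$.

Put $\delta=\varepsilon/4$, $\eta=\delta/R^2$ and $\lambda_0=0$. Step $t$ is as follows.

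1. Compute an estimate $\widehat\nabla$ of $\nabla h(\lambda_t)$ with $\ell_\infty$-error at most $\delta/R$.
2. Find $s_t\in\mathcal P$ minimizing $\langle\widehat\nabla,s_t\rangle$ by linear programming.
3. Set $\lambda_{t+1}=(1-\eta)\lambda_t+\eta s_t$.

Let $e_t=h(\lambda_t)-h(\lambda^\star)$. The choice of $s_t$ and the convexity of $h$ give $\langle\nabla h(\lambda_t),s_t-\lambda_t\rangle\le\delta-e_t$. The second derivative of $h$ in a direction $a$ is a variance of $\langle a,\phi\rangle$, so it is at most $\|a\|_1^2$. Hence
$$e_{t+1}\le(1-\eta)e_t+2\eta\delta,\qquad\text{and so}\qquad e_t\le(1-\eta)^te_0+2\delta.$$
In particular $h(\lambda_t)\le h(0)+2\delta\le1$. By induction, Lemma 4.3 applies at every step, as long as no earlier estimate has failed.

Since $e_0\le R$, after $T=\lceil\eta^{-1}\log(R/\delta)\rceil$ steps we have $e_T\le3\delta$. All iterates have polynomial bit length. We allow each estimate failure probability $\varepsilon/(T+1)$.

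An estimate of $-h(\lambda_T)$ within $\delta$ is within $\varepsilon$ of $\mathrm{OPT}$. Since $p^\star$ is feasible,
$$\mathrm{KL}(p^\star\|p_{\lambda_T})=\mathrm{OPT}-\mathbb E_{p^\star}\langle\lambda_T,\phi\rangle+h(\lambda_T)\le e_T\le\varepsilon.$$
For the sampling claim, run the algorithm with accuracy $\varepsilon^2/9$, and apply Pinsker's inequality and Lemma 4.3. ∎

### 6.5 Proof of Theorem 4.6

At order three, the cheapest way to cancel a bias can be to place a little mass on rare, strongly polarized points. The optimal value then reveals how well a cubic energy can compete with entropy, and we show that this is NP-hard to determine.

For $s\in[-1,1]$ let $I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$, so that $s^2/2\le I(s)\le\log2$. For $t\in[-1,1]^n$ let $I(t)=\sum_iI(t_i)$. Split $[n]$ into three equal parts $V_1,V_2,V_3$. A *trilinear form* is a polynomial
$$F(t)=\sum_{(i,j,k)\in V_1\times V_2\times V_3}F_{ijk}\,t_it_jt_k.$$
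Norms and inner products of forms refer to their coefficient vectors. Define
$$\mathcal K=\{F:\ F\le I\text{ on }[-1,1]^n\},\qquad\Phi(T)=\max_{F\in\mathcal K}\langle F,T\rangle.$$
Every $F\in\mathcal K$ satisfies $|F|\le I$ and $|F_{ijk}|\le3$.

**Lemma 6.5.** *Given a trilinear form $F$ with polynomially bounded coefficients, it is NP-hard to distinguish $F\in\mathcal K$ from $\max_t(F(t)-I(t))\ge1$.*

*Proof.* Håstad [19] proved that, for every $\eta'>0$, it is NP-hard to decide whether a system of three-variable equations modulo 2 is $(1-\eta')$-satisfiable or at most $(\frac12+\eta')$-satisfiable. List each equation in all six orders, as a sign $\sigma$ and a triple $(i,j,k)$. By the polarization identity, for every $\eta>0$ it is then NP-hard to decide whether
$$\max_{a,b,c}\ \mathbb E[\sigma a_ib_jc_k]$$
is at least $1-\eta$ or at most $\eta$. Here $a,b,c$ are three separate sign vectors, and the expectation is over the $m$ listed tuples. We take $\zeta=1/2000$, $\delta=\zeta/3$ and $\eta=\delta/4$.

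Modify the distribution of tuples as follows. With probability $\frac12$, draw a listed tuple. Otherwise, draw $i$ and $j$ independently from their marginals, set $\sigma=1$, and use a new third variable indexed by $(i,j)$. Let $A(a,b,c)$ be the resulting expectation, now for real vectors. Norms of $a,b,c$ are taken under the marginals of the modified distribution.

Suppose the original maximum is at most $\eta$, and let $\|a\|_3=\|b\|_3=\|c\|_3=1$. By Hölder's inequality, $A(a,b,c)\le(\frac12X+\frac12X')^{2/3}$, where, under the original distribution,
$$X=\mathbb E\big|\mathbb E[\sigma a_ib_j\mid k]\big|^{3/2}\le1,\qquad X'=\mathbb E|a_i|^{3/2}\cdot\mathbb E|b_j|^{3/2}\le1.$$
If $X'\ge1-\zeta$, then
$$\mathbb E\big||a_i|-1\big|^3\le\mathbb E\big(|a_i|^{3/2}-1\big)^2\le2\zeta,$$
and likewise for $b$. So $a$ and $b$ are within $0.1$ of sign vectors in the $3$-norm, which gives $X^{2/3}\le\eta^{2/3}+0.2\le\frac12$. Thus one of $X,X'$ is always at most $1-\zeta$. By homogeneity and the AM–GM inequality, all real vectors satisfy
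$$A(a,b,c)\le\frac{1-\delta}3\big(\|a\|_3^3+\|b\|_3^3+\|c\|_3^3\big). \tag{8}$$

Take $n=6m^2$. Divide each part $V_\ell$ into one group per variable, with sizes proportional to the marginal probabilities. Let $\bar a,\bar b,\bar c$ be the group averages of $t$. Let $r=\min_{0<s\le1}I(s)/s^3$, attained at $s_0$, and fix a rational $r'\in[(1+\delta/2)r,(1+\delta)r]$. Put
$$F(t)=r'n\,A(\bar a,\bar b,\bar c).$$

If the original maximum is at most $\eta$, then (8) and Jensen's inequality give $F(t)\le r\sum_i|t_i|^3\le I(t)$.

If it is at least $1-\eta$, extend an optimal assignment by $c_{(i,j)}=a_ib_j$, and let $t$ be $s_0$ times these signs. Then $F(t)\ge(1+\delta/8)I(t)$ and $I(t)=nI(s_0)$. So $F(t)-I(t)\ge1$ once $m$ exceeds a constant. ∎

**Lemma 6.6.** *Let $T$ be a rational trilinear form with $\|T\|_1\le\frac12$, and let $B$ be a power of $4$ exceeding a fixed polynomial in $n$. In time polynomial in $B$ and the length of $T$, one can construct a distribution $w$ on $\{\pm1\}^{nB}$ for which the optimal value in Theorem 4.6 satisfies*
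$$\big|\,2\sqrt B\,(1-e^{-\mathrm{OPT}})-\Phi(T)\,\big|\le\mathrm{poly}(n)\,B^{-1/10}.$$

*Proof.* *The dataset.* Let $H$ be the $B\times B$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its columns are orthogonal, and all its row and column sums equal $\sqrt B$.

Take a sample space of size $\mathrm{poly}(n,B)$ carrying a 6-wise uniform $z\in\{\pm1\}^n$ and an independent 3-wise uniform $r\in[B]^n$. Random low-degree polynomials over a field of characteristic two provide such a space. Reweight it by $1-T(z)\in[\frac12,\frac32]$, and let $w$ be the law of the record
$$x_{i,a}=z_iH_{r_i,a}\qquad(i\in[n],\ a\in[B]).$$

Call the coordinates with first index $i$ the $i$-th *block*, and let $\bar x\in[-1,1]^n$ be the vector of block averages. Every record has $\bar x=z/\sqrt B$.

A monomial with one coordinate in each of the blocks $(i,j,k)\in V_1\times V_2\times V_3$ has mean $-B^{-3/2}T_{ijk}$ under $w$. Every other monomial of degree $1$, $2$ or $3$ has mean zero. For a product of two coordinates in one block, this follows from the orthogonality of the columns of $H$. In all remaining cases the factor depending on $z$ has mean zero.

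The constraints say that all moments of degree $1$, $2$ and $3$ vanish. So duality gives
$$2e^{-\mathrm{OPT}}=\min_f\big(\mathbb E_ue^f+\mathbb E_we^f\big),$$
where $f$ ranges over polynomials of degree at most $3$ with $\mathbb E_uf=0$. We show that this minimum equals $2-\Phi(T)/\sqrt B$, up to an error of $\mathrm{poly}(n)B^{-3/5}$.

*Upper bound.* Let $F\in\mathcal K$ attain $\Phi(T)\le\frac32$. Put $\delta=B^{-1/10}$ and $f(x)=(1-\delta)B\,F(\bar x)$.

On the records, $|f|\le3n^3/\sqrt B\le1$, and $\mathbb E_wf=-(1-\delta)\Phi(T)/\sqrt B$. Thus
$$\mathbb E_we^f\le1-\Phi(T)/\sqrt B+\mathrm{poly}(n)B^{-3/5}.$$

To bound $\mathbb E_ue^f=1+\mathbb E_u(e^f-1-f)$, let $\ell=(n+1)\log(B+1)/\delta$ and consider two cases.

* Where $B\,I(\bar x)\le\ell$, we have $|f|\le3n^3(2\ell)^{3/2}/\sqrt B\le1$. Hence $e^f-1-f\le f^2\le\mathrm{poly}(n)B^{-3/5}$.
* Elsewhere, we use $e^f-1-f\le e^{|f|}\le e^{(1-\delta)B I(\bar x)}$. The vector $\bar x$ takes $(B+1)^n$ values, and $u(\bar x=t)\le e^{-B I(t)}$. So this case contributes at most $(B+1)^ne^{-\delta\ell}\le1/B$.

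This proves the upper bound.

*Lower bound.* Since $\mathbb E_we^f\ge1+\mathbb E_wf$, it suffices to show that
$$U(f):=\mathbb E_ue^f+\mathbb E_wf\ \ge\ 1-\Phi(T)/\sqrt B-\mathrm{poly}(n)B^{-3/4}.$$
The functional $U$ is convex. It is unchanged if we negate all coordinates in the blocks of any two of the three parts. By averaging over these symmetries, we may assume that $f$ contains only quadratic monomials and cubic monomials that meet all three parts. We may also assume $U(f)\le1$.

Put $\kappa=-\mathbb E_wf$. Then $\frac12\mathbb E_uf_+^2\le\mathbb E_ue^f-1\le\kappa$, and (F3) gives
$$\|f\|_2\le54\,\mathbb E_uf_+\le77\sqrt\kappa.$$
By Cauchy–Schwarz, $\kappa\le\|f\|_2\|T\|_2$. Hence $\kappa=O(1)$.

Let $\pi_t$ be the product distribution with mean $t_i$ on block $i$. The cubic part of $f$ has mean $B\,F(t)$ under $\pi_t$, for a trilinear form $F$ with $\kappa=\langle F,T\rangle/\sqrt B$. The quadratic part has mean at most $nB\|f\|_2$ in absolute value. By (F1), $\mathbb E_{\pi_t}f\le B\,I(t)+\kappa$. Therefore
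$$F(t)\le I(t)+\xi\quad\text{for all } t,\qquad\text{where}\quad\xi=77n\sqrt\kappa+\kappa/B.$$
Since $\kappa=O(1)$, this shows $|F_{ijk}|=O(n)$. It follows that $\kappa=O(n/\sqrt B)$, and so $\xi\le\mathrm{poly}(n)B^{-1/4}$.

If $2\|F\|_1\|t\|_\infty\le1$, then $F(t)\le\|t\|_\infty^2/2\le I(t)$. Otherwise $8\|F\|_1^2I(t)\ge1$. In both cases $F(t)\le(1+8\|F\|_1^2\xi)\,I(t)$. By the definition of $\Phi$,
$$\kappa\le\big(1+\mathrm{poly}(n)B^{-1/4}\big)\,\Phi(T)/\sqrt B.$$
The lower bound follows from $U(f)\ge1-\kappa$. ∎

*Proof of Theorem 4.6.* Suppose first that the optimal value can be estimated in the stated time. The function $\Phi$ is $3$-Lipschitz in $\ell_1$, so we may round $T$ to an inverse-polynomial grid. Then $w$ is the empirical distribution of polynomially many records. By Lemma 6.6, we can evaluate $\Phi$ to any inverse-polynomial accuracy on the box $\|T\|_\infty\le1/(2n^3)$.

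We use the following result of [7]. If a convex function on a box has a polynomial Lipschitz constant and can be evaluated to any inverse-polynomial accuracy, then its minimum can be estimated to any inverse-polynomial accuracy in randomized polynomial time.

Apply this to $\Phi(T)-\langle F,T\rangle$, where $F$ is an instance from Lemma 6.5. If $F\in\mathcal K$, the function is nonnegative. If $F(t)-I(t)\ge1$, its value at $T_{ijk}=t_it_jt_k/(2n^3)$ is at most $-1/(2n^3)$. We can distinguish these cases, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

It remains to show that a sampler would estimate the optimal value on these instances. For $j=0,\dots,M$, let $q_j$, $p_j$ and $\mathrm{OPT}_j$ be the prior, solution and value for the form $(j/M)T$. The prior $q_0$ is feasible, so $\mathrm{OPT}_0=0$.

We have $q_j=q_0(1+j\psi/M)$ for an explicit function $\psi$ with $|\psi|\le\frac12$. So $\ell_j=\log(q_j/q_{j+1})$ satisfies $|\ell_j|=O(1/M)$ and $|\ell_j-\ell_{j-1}|=O(1/M^2)$. All these programs have the same feasible set, so optimality gives
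$$\mathbb E_{p_{j+1}}\ell_j\le\mathrm{OPT}_{j+1}-\mathrm{OPT}_j\le\mathbb E_{p_j}\ell_j.$$
Summing over $j$ yields $\mathrm{OPT}_M=\sum_{j<M}\mathbb E_{p_j}\ell_j+O(1/M)$. For polynomial $M$, this sum can be estimated from samples to any inverse-polynomial accuracy. ∎

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[2] S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.*, 1994.

[3] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

[4] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[5] R. Bauerschmidt, T. Bodineau and B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372.

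[6] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*, 2024.

[7] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

[8] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.

[9] F. Calmon, D. Wei, B. Vinzamuri, K. N. Ramamurthy and K. R. Varshney. Optimized pre-processing for discrimination prevention. *NeurIPS*, 2017.

[10] P. Cattiaux and A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. arXiv:2101.11257.

[11] L. E. Celis, V. Keswani and N. K. Vishnoi. Data preprocessing to mitigate bias: A maximum entropy based approach. *ICML*, 2020.

[12] X. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413.

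[13] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[14] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.

[15] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[16] M. Fuentes, B. Mullins, C. Ferrando, C. Musco and D. Sheldon. PRIME: A modular approach for private synthetic data. arXiv:2612.02183.

[17] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[18] H. Guo, D. A. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

[19] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[20] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

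[21] M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.

[22] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

[23] R. McKenna, D. Sheldon and G. Miklau. Graphical-model based estimation and inference for differential privacy. *ICML*, 2019.

[24] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

[25] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.

[26] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[27] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.

[28] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

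[29] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1985.

[30] M. Singh and N. K. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

[31] D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.
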